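# LEAP: Using Asymmetry to Beat the Square-Root Rate in the Threshold Estimation Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the threshold estimation problem when the response function grows differently on the two sides of the threshold. Existing analyses treat such kinks as irregularities, and give simple regret of order $T^{-1/2}$ up to logarithms. We show that asymmetry makes the problem easier, since the agent can sample on the steep side and answer on the flat side. When the one-sided growth exponents are $\alpha<\beta$, the minimax regret is of order $(\log T/T)^{\beta/2\alpha}$, and we determine its exact constant. When the four Dini derivatives are finite and positive, we determine the minimax regret up to constants as a function of a single ratio between them. We also introduce a model-agnostic algorithm, LEAP (Level Extrapolation from Anchor Points), which attains the fast rates up to an arbitrarily slowly growing factor. Finally, we prove that this factor cannot be removed uniformly, although it can be removed for every fixed response function.

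## 1 Introduction

In the Threshold Estimation Problem (TEP), an agent collects $T$ binary observations of an unknown non-decreasing response function $\psi$, and must return an input $\hat s$ at which $\psi$ is close to a target $\mu_*$. The problem models psychometric experiments that look for the stimulus an observer detects with a prescribed probability.

Two model-agnostic algorithms have been designed for it, DOS (Audiffren, 2021) and ZOOM (Audiffren, n.d.). The regret $|\psi(\hat s)-\mu_*|$ of ZOOM is at most $C_\psi\sqrt{\log T\log\log T/T}$ with high probability, provided that the four Dini derivatives of $\psi$ at the threshold are finite and positive. The same paper proves a lower bound of order $T^{-1/2}$. This rate looks like a natural limit, since $T$ observations of one arm reveal its mean only to precision $T^{-1/2}$.

However, that lower bound uses functions that are differentiable at the threshold. Dini derivatives allow the two sides to differ, and two of the three families on which ZOOM is evaluated are asymmetric: one has two slopes, the other two exponents. This raises a question that, to our knowledge, has not been considered. *Is an asymmetric threshold harder or easier to estimate than a smooth one, and by how much?*

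**Contributions.** We show that it is easier, and that the optimal regret can be polynomially smaller than anything the agent could verify by sampling.

Suppose that $|\psi-\mu_*|$ grows like $x^\alpha$ on one side of the threshold and like $x^\beta$ on the other, with $\alpha<\beta$. We prove (Theorems 4 and 6) that the minimax regret is
$$\mathcal R_T^*=(1+o(1))\;b_2\left(\frac{\beta-\alpha}{\alpha}\cdot\frac{\mu_*(1-\mu_*)}{A^2}\cdot\frac{\log T}{T}\right)^{\beta/2\alpha},\tag{1}$$
where $b_2$ is the upper growth constant of the flat side and $A$ is an explicit constant of the steep side.

Under the assumption of ZOOM, the same theorems give
$$\mathcal R_T^*\asymp\min(\kappa,1)\sqrt{\frac{1+|\log\kappa|}{T}},\tag{2}$$
with constants that depend only on $\mu_*$. Here $\kappa$ is the smaller of the two upper slope bounds divided by the larger of the two lower slope bounds.

We then settle what is possible when nothing about $\psi$ is known, not even which side is steep (Theorems 5 and 7). The rate in (1) is attainable uniformly on every class, up to any prescribed factor that tends to infinity. With a bounded factor on one class, the regret deteriorates to nearly $T^{-1/2}$ on another class with the same exponents. Nevertheless, a single algorithm attains the rate in (1) at every fixed $\psi$, with a constant $C_\psi$. On the two-exponent benchmark of the ZOOM paper, its regret is $\mathcal O(\log T/T)$.

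## 2 The Threshold Estimation Problem

**Notation.** Let $\psi:[0,1]\to[0,1]$ be continuous and non-decreasing, with $\psi(s_*)=\mu_*\in(0,1)$. In each of at most $T$ rounds, the agent chooses an arm $s$ and observes an independent Bernoulli variable of mean $\psi(s)$. It then returns $\hat s$. We write
$$f=\psi-\mu_*,\qquad \mathcal R_T=|f(\hat s)|,\qquad \sigma^2=\mu_*(1-\mu_*),\qquad c_*=\tfrac12\min(\mu_*,1-\mu_*).$$
Arms outside $[0,1]$ are clipped, so $f$ extends to $\mathbb R$ by constants. A procedure that would exceed its budget, or search for a probability outside $[0,1]$, stops and returns $1/2$.

### 2.1 One-sided smoothness of the response function

**Definition 1** *Let $\alpha,\beta>0$, $0<a_1<a_2$ and $0<b_1<b_2$. Let $r\in(0,1/2)$ satisfy $\max(a_2r^\alpha,b_2r^\beta)\le c_*$. The class $\mathcal F$ with these parameters consists of the response functions with $s_*\in[r,1-r]$ and*
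$$a_1x^\alpha\le -f(s_*-x)\le a_2x^\alpha,\qquad b_1x^\beta\le f(s_*+x)\le b_2x^\beta\qquad(0\le x\le r).$$
*Its minimax regret is $\mathcal R_T^*(\mathcal F)=\inf\sup_{\psi\in\mathcal F}\mathbb E\mathcal R_T$, with the infimum over all adaptive, possibly randomized algorithms.*

Replacing $\psi(s)$ by $1-\psi(1-s)$ and $\mu_*$ by $1-\mu_*$ exchanges the two sides. We therefore state all results for $\alpha\le\beta$. By monotonicity, for $0<t<a_1r^\alpha$,
$$f(x)\ge-t\ \Rightarrow\ x\ge s_*-(t/a_1)^{1/\alpha},\qquad f(x)\le-t\ \Rightarrow\ x\le s_*-(t/a_2)^{1/\alpha},\tag{3}$$
and symmetrically on the right.

**Dini derivatives.** When $\alpha=\beta=1$, we set
$$\kappa=\frac{\min(a_2,b_2)}{\max(a_1,b_1)},\qquad h=1+|\log\kappa|.$$
Let $D_-\le D^-$ and $D_+\le D^+$ be the left and right Dini derivatives of $\psi$ at an interior threshold, and suppose that they are finite and positive. Then $\psi\in\mathcal F$ whenever $a_1<D_-$, $a_2>D^-$, $b_1<D_+$, $b_2>D^+$ and $r$ is small. Thus $\kappa$ can be taken arbitrarily close to $\min(D^-,D^+)/\max(D_-,D_+)$. This ratio equals $1$ at a point of differentiability and is less than $1$ at a kink. It exceeds $1$ only if the difference quotients oscillate on both sides.

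**Unequal exponents.** When $\alpha<\beta$, we set
$$A=A(a_1,a_2)=\sup_{x\ge0}\big(a_1(x+1)^\alpha-a_2x^\alpha\big)=\begin{cases}a_1&\text{if }\alpha\le1,\\[2pt] \big(a_1^{-1/(\alpha-1)}-a_2^{-1/(\alpha-1)}\big)^{1-\alpha}&\text{if }\alpha>1.\end{cases}\tag{4}$$
The first case follows from subadditivity of $x^\alpha$, and the second from differentiation.

## 3 Related Works

**Threshold estimation and noisy binary search.** DOS and ZOOM are analyzed through bounds that treat both sides of the threshold alike. The discrete version of the problem is monotone noisy binary search (Karp and Kleinberg, 2007), for which Gretta and Price (2024) obtained sharp constants. Cheshire et al. (2020) proved the minimax rate $\sqrt{\log K/T}$ for $K$ ordered arms, and $\sqrt{\log T/T}$ for level sets of monotone Hölder functions. The case $\kappa\ge1$ of (2) is an analogue of their result, with $\kappa$ as an effective number of arms.

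Our search subroutine is not a contribution. It is a variant of the multiplicative-weights search of Burnashev and Zigangirov (1974), Karp and Kleinberg, and Gretta and Price, and it returns a median of the visited cells, as Cheshire et al. do with arms. We include its proof because we need an arbitrary prior.

**Stochastic root finding.** Stochastic approximation (Robbins and Monro, 1951; Polyak and Juditsky, 1992) converges at rate $T^{-1/2}$ at a root with positive derivative. Kaniovski and Pflug (1995) allow different constants on the two sides, with a common exponent. Castro and Nowak (2008) give minimax rates for active learning of a threshold with a single exponent. Yu et al. (2025) adapt to an unknown exponent $\gamma$ and locate the root within $\tilde{\mathcal O}(T^{-1/2\gamma})$. On our classes their assumption holds with $\gamma=\beta$, which gives regret $\tilde{\mathcal O}(T^{-1/2})$.

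The closest treatment of unequal exponents is that of Zhu et al. (2016), who show that the local minimax error in locating the root is governed by the *flatter* side. Our algorithms locate it at the rate of the *steeper* side. The results are compatible, because their benchmark allows alternatives that leave the class $\mathcal F$.

**Other related works.** Wang et al. (2015) bias a sequential design according to a known asymmetric loss. Here the asymmetry comes from the unknown function. The constant $A$ expresses a modulus of continuity in the sense of Donoho and Liu (1991). Our lower bounds use the change of measure behind Stein's lemma, in the spirit of Brown and Low (1996). Gaps between pointwise and uniform rates in nonparametric estimation were studied by Brown et al. (1997).

## 4 Contributions

We describe LEAP in Section 4.1, then state the upper bounds (Section 4.2) and the lower bounds (Section 4.3). Complete proofs are in the appendices.

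### 4.1 LEAP

#### 4.1.1 LEAP strategy

The agent finds two anchor points on each side of the threshold, at levels far enough from $\mu_*$ to be detected. The side on which the anchors are much closer together is the steep one. Reflecting its outer anchor through its inner anchor gives a point just past the threshold, on the flat side. The distance from this point to $s_*$ is set by the steep side, while its regret is set by the flat side.

#### 4.1.2 Noisy level search

The subroutine $\mathrm{Search}(I,w,y,\pi,n,\lambda)$ looks for the level $f=y$ in an interval $I$. It splits $I$ into $\lceil|I|/w\rceil$ equal parts with endpoints $z_1<\dots<z_N$. It adds fictitious arms $z_0=-\infty$ and $z_{N+1}=+\infty$, which always answer $0$ and $1$, so that $f(z_0)=-\mu_*$ and $f(z_{N+1})=1-\mu_*$. Cell $i$ is $[z_i,z_{i+1}]$, and $\pi_1=\pi$ is a prior on the cells. Put $e_j(i)=1$ if $i<j$ and $e_j(i)=-1$ otherwise. For $t=1,\dots,n$:

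1. Take a median $i_t$ of $\pi_t$, and draw $j_t$ uniformly from $\{i_t,i_t+1\}$.
2. Observe $Y_t$ at $z_{j_t}$, and set $Z_t=Y_t-\mu_*-y$.
3. Update $\pi_{t+1}(i)\propto\pi_t(i)\,(1+\lambda Z_te_{j_t}(i))$.

Let $\hat\imath$ be a median of $i_1,\dots,i_n$. The output is the pair $x^-\le x^+$ of endpoints of cell $\hat\imath$, projected onto $I$. Define the gap of cell $i$ as $\Delta_i=\max\{f(z_i)-y,\ y-f(z_{i+1}),\ 0\}$.

**Lemma 2** *Let $\mu_*+y\in[0,1]$ and $0<\lambda\le1/2$, and let $i_*$ be a cell with $\Delta_{i_*}=0$. Then*
$$\Delta_{\hat\imath}\le4\left(\frac{\log(1/\pi(i_*))}{n\lambda}+\lambda+\xi\right),$$
*where $\mathbb E\xi=0$ and $\mathbb P(\xi>t)\le e^{-nt^2/8}$ for all $t>0$.*

Let $\mathrm{Find}(I,w,y,\eta,\delta)$ denote Search with the uniform prior, $\lambda=\eta/12$, and
$$n=\left\lceil1152\,\eta^{-2}\log\frac{|I|/w+3}{\delta}\right\rceil.\tag{5}$$
The call *succeeds* if $\Delta_{\hat\imath}\le\eta$. By Lemma 2, this has probability at least $1-\delta$. In that case,
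$$x^+-x^-\le w,\qquad f(x^-)\le y+\eta\ \text{ or }\ x^-=\min I,\qquad f(x^+)\ge y-\eta\ \text{ or }\ x^+=\max I.\tag{6}$$
Let $\mathrm{Below}(I,w,\eta,\delta)$ be the point $x^+$ obtained with $y=-2\eta$, and $\mathrm{Above}(I,w,\eta,\delta)$ the point $x^-$ obtained with $y=2\eta$.

**Corollary 3** *If $s_*\in I$ and the call $p=\mathrm{Below}(I,w,\eta,\delta)$ succeeds, then $p\le s_*+w$ and $f(p)\ge-3\eta$. If also $f(\min I)\le-\eta$, then $f(p-w)\le-\eta$. The mirror statements hold for Above.*

**Proof** Both alternatives for $x^-$ in (6) give $x^-\le s_*$, and under the extra hypothesis both give $f(x^-)\le-\eta$. Both alternatives for $x^+$ give $f(x^+)\ge-3\eta$. ∎

> **Algorithm 1** LEAP
>
> **Input:** $\mu_*$, $T$, and $\omega\ge2$
>
> **Init:** $w=T^{-\omega}$, $\eta=200\sqrt{\omega\log T/T}$
>
> 1. $p\leftarrow\mathrm{Below}([0,1],w,\eta,w)$, $\ p'\leftarrow\mathrm{Below}([0,1],w,\omega\eta,w)$, $\ d\leftarrow p-p'$
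> 2. $\bar p\leftarrow\mathrm{Above}([0,1],w,\eta,w)$, $\ \bar p'\leftarrow\mathrm{Above}([0,1],w,\omega\eta,w)$, $\ \bar d\leftarrow\bar p'-\bar p$
> 3. **if** $\omega d\le\bar d$ **then** $x\leftarrow p+d$ // left side is steep
> 4. **else if** $\omega\bar d\le d$ **then** $x\leftarrow\bar p-\bar d$ // right side is steep
> 5. **else** compute $x$ as in Section 4.1.3
>
> **Return** the projection of $x$ onto the segment between $p$ and $\bar p$

#### 4.1.3 The balanced case

Line 5 is reached only if $d>0$. The agent then estimates the inverse exponent by $\rho=\log d/\log(\omega\eta)$ and sets $x_0=1/2$. For each $k\ge1$ with $4^k\le T/4$, it runs Search on $[0,1]$ with
$$w_k=2^{-k\rho},\qquad y=0,\qquad \pi(i)\propto(1+|i-i_0|)^{-2},\qquad n=4^k,\qquad\lambda=2^{-k},$$
where $i_0$ is a bounded cell containing $x_{k-1}$. It sets $x_k=x^-$, and takes the last $x_k$ as $x$. This uses at most $T/3$ samples. By (5), lines 1 and 2 together use at most $T/2$ samples for large $T$.

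### 4.2 Regret Upper Bounds

We first allow the agent to know the class.

**Theorem 4 (Minimax upper bounds)**

1. *There is an absolute constant $C$ such that, if $\alpha=\beta=1$, then $\mathcal R_T^*(\mathcal F)\le C\min(\kappa,1)\sqrt{h/T}$ for all large $T$.*
2. *If $\alpha<\beta$, then $\mathcal R_T^*(\mathcal F)$ is at most the right-hand side of (1).*

**Proof sketch.** For part 1, the agent shrinks an interval around $s_*$ using levels on the side with the larger lower slope. It answers on the side with the smaller upper slope. For part 2, it spends almost all of its budget on one hypothesis test at one arm of the steep side, then leaps by the smallest distance that this test makes safe. The complete proof is in Appendices B.1 and B.2. ∎

**Theorem 5 (Model-agnostic upper bounds)** *Run LEAP with any $\omega=\omega_T\to\infty$ such that $\omega\le\log T$.*

1. *For every class $\mathcal F$,*
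$$\sup_{\psi\in\mathcal F}\mathbb E\mathcal R_T=\begin{cases}\mathcal O(T^{-1/2})&\text{if }\alpha=\beta,\\ \mathcal O\big((\omega^3\log T/T)^{\beta/2\alpha}\big)&\text{if }\alpha<\beta.\end{cases}$$
2. *For every $\psi$ that is Hölder continuous at $s_*$, $\mathbb E\mathcal R_T=\mathcal O(\sqrt{\omega\log T/T})$.*
3. *There is an algorithm $\mathrm{LEAP}^+$, with inputs $\mu_*$ and $T$ only, such that every $\psi$ in every class satisfies, for all $T\ge2$,*
$$\mathbb E\mathcal R_T\le\begin{cases}C_\psi\,T^{-1/2}&\text{if }\alpha=\beta,\\ C_\psi\,(\log T/T)^{\beta/2\alpha}&\text{if }\alpha<\beta.\end{cases}$$

**Proof sketch.** With high probability, $d\asymp(\omega\eta)^{1/\alpha}$ and $\bar d\asymp(\omega\eta)^{1/\beta}$, so LEAP takes the correct branch. The leap clears the threshold once $\omega$ exceeds a constant that depends on $\psi$. $\mathrm{LEAP}^+$ learns this constant from coarser scales. The complete proof is in Appendices B.3 and B.4. ∎

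Given any $\Omega_T\to\infty$, the choice $\omega=\min(\log T,\log\Omega_T)$ puts LEAP within a factor $\Omega_T$ of (1) on every class, for large $T$. Part 2 shows that the attempt to leap costs little when $\psi$ belongs to no class.

**Comparison with ZOOM.** Under the assumption of ZOOM, part 1 removes the factor $\sqrt{\log T\log\log T}$. With unequal exponents, the improvement over the bounds of Section 3 is polynomial in $T$.

### 4.3 Regret Lower Bounds

**Theorem 6 (Minimax lower bounds)**

1. *If $\alpha=\beta=1$, then $\mathcal R_T^*(\mathcal F)\ge\frac{\sigma}{160}\min(\kappa,1)\sqrt{h/T}$ for all large $T$.*
2. *If $\alpha<\beta$, then $\mathcal R_T^*(\mathcal F)$ is at least the right-hand side of (1).*

For $0<a_0\le a_1$, let $\mathcal F[a_0]\supseteq\mathcal F$ be the class obtained by replacing $a_1$ with $a_0$. By (1), its minimax regret has the same order as that of $\mathcal F$.

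**Theorem 7 (Price of adaptation)** *Let $\alpha<\beta$, and suppose that an algorithm satisfies $\sup_{\psi\in\mathcal F}\mathbb E\mathcal R_T=\mathcal O((\log T/T)^{\beta/2\alpha})$. Then for every $\varepsilon>0$ there is $a_0>0$ such that, for all large $T$,*
$$\sup_{\psi\in\mathcal F[a_0]}\mathbb E\mathcal R_T\ge T^{-1/2-\varepsilon}.$$

**Proof sketch.** An algorithm with small regret answers only slightly past the threshold. If the threshold is moved a little further, that answer falls on the steep side and costs about $T^{-1/2}$. A change of measure bounds the probability of this event from below. When $a_0$ is small, the move is almost undetectable. The case $\kappa\ge1$ uses about $\kappa$ alternatives instead of two. Both theorems are proved in Appendix C. ∎

## 5 Examples

We apply the results to the three benchmark families of the ZOOM paper, writing $\theta$ for their shape parameter. These are asymptotic consequences of the theorems, and we report no simulations.

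**Gaussian c.d.f.** The function is differentiable, so $\kappa$ can be taken close to $1$. The minimax regret is of order $T^{-1/2}$, and LEAP attains this order.

**Slopes $\theta/2$ and $2\theta$.** Here $\kappa$ can be taken close to $1/4$. More generally, by (2), a known slope ratio $m\ge1$ multiplies the minimax regret by a factor of order $\sqrt{1+\log m}/m$.

**Exponents $\theta$ and $2\theta$.** For every $\theta$, $\mathrm{LEAP}^+$ has regret $\mathcal O(\log T/T)$. For $\theta\le1$, the minimax regret of a class with these exponents is
$$(1+o(1))\,\frac{b_2}{a_1^2}\,\mu_*(1-\mu_*)\,\frac{\log T}{T}.$$
For $\theta=2$, the factor $a_1^{-2}$ becomes $(a_1^{-1}-a_2^{-1})^2$.

## 6 Conclusion

The rate $T^{-1/2}$ limits threshold estimation when the two sides of the threshold grow comparably. A sharp kink reduces the constant, and unequal exponents improve the rate itself. An agent can obtain the faster rates without any model, at a uniform cost that is unbounded but arbitrarily slowly growing.

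The exact constant in (2) remains open. We also made no attempt to tune the numerical constants of LEAP, which are too large for the budgets of psychometric experiments.

## References

J. Audiffren. Dichotomous optimistic search to quantify human perception. *ICML*, 2021.

J. Audiffren. ZOOM: A fast and robust solution to the threshold estimation problem. Manuscript, n.d.

L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24, 1996.

L. D. Brown, M. G. Low, and L. H. Zhao. Superefficiency in nonparametric function estimation. *Annals of Statistics*, 25, 1997.

M. V. Burnashev and K. Sh. Zigangirov. An interval estimation problem for controlled observations. *Problems of Information Transmission*, 10, 1974.

R. M. Castro and R. D. Nowak. Minimax bounds for active learning. *IEEE Transactions on Information Theory*, 54, 2008.

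J. Cheshire, P. Ménard, and A. Carpentier. The influence of shape constraints on the thresholding bandit problem. *COLT*, 2020. arXiv:2006.10006.

D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19, 1991.

L. Gretta and E. Price. Sharp noisy binary search with monotonic probabilities. *ICALP*, 2024. arXiv:2311.00840.

Y. Kaniovski and G. Pflug. Non-standard limit theorems for urn models and stochastic approximation procedures. *Stochastic Models*, 11, 1995.

R. M. Karp and R. Kleinberg. Noisy binary search and its applications. *SODA*, 2007.

B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30, 1992.

H. Robbins and S. Monro. A stochastic approximation method. *Annals of Mathematical Statistics*, 22, 1951.

D. Wang, Y. Tian, and C. F. J. Wu. A skewed version of the Robbins–Monro–Joseph procedure for binary response. *Statistica Sinica*, 25, 2015.

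Y. Yu, M. Banerjee, and Y. Ritov. The root finding problem revisited: Beyond the Robbins–Monro procedure. arXiv:2508.17591, 2025 (revised 2026).

Y. Zhu, S. Chatterjee, J. Duchi, and J. Lafferty. Local minimax complexity of stochastic convex optimization. *NeurIPS*, 2016. arXiv:1605.07596.

## Appendix A. Noisy Level Search: Proof of Lemma 2

Let $\bar e_t=\sum_i\pi_t(i)e_{j_t}(i)$ and $X_t=Z_t(e_{j_t}(i_*)-\bar e_t)\in[-2,2]$. Since $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$,
$$\log\frac{\pi_{t+1}(i_*)}{\pi_t(i_*)}=\log\frac{1+\lambda Z_te_{j_t}(i_*)}{1+\lambda Z_t\bar e_t}\ge\lambda X_t-\lambda^2.$$
Summing and using $\pi_{n+1}(i_*)\le1$ gives $\sum_tX_t\le\lambda^{-1}\log(1/\pi(i_*))+n\lambda$.

Given the past and $j_t=j$, the mean of $X_t$ is
$$2(f(z_j)-y)\,\pi_t(\{i\ge j\})\ \text{ if }j>i_*,\qquad 2(y-f(z_j))\,\pi_t(\{i<j\})\ \text{ if }j\le i_*.$$
Both expressions are non-negative. If $i_t>i_*$, the choice $j=i_t$ gives at least $\Delta_{i_t}$, because $i_t$ is a median. If $i_t<i_*$, the choice $j=i_t+1$ does. Hence $\mathbb E[X_t\mid\text{past}]\ge\Delta_{i_t}/2$.

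Put $\xi=n^{-1}\sum_t(\mathbb E[X_t\mid\text{past}]-X_t)$. It has mean zero, and the Azuma–Hoeffding inequality gives the stated tail. We obtain
$$\frac1n\sum_t\Delta_{i_t}\le2\left(\frac{\log(1/\pi(i_*))}{n\lambda}+\lambda+\xi\right).$$
Finally, $\Delta_i$ is non-increasing for $i\le i_*$ and non-decreasing for $i\ge i_*$. So at least half of the $i_t$ satisfy $\Delta_{i_t}\ge\Delta_{\hat\imath}$, and $\Delta_{\hat\imath}$ is at most twice the average. ∎

## Appendix B. Regret Upper Bounds: Proofs of Theorems 4 and 5

Throughout, $T$ is large. In B.1–B.3, asymptotic estimates are uniform over the class and may depend on its parameters. We use the expansion
$$\mathrm{kl}(\mu_*+x,\mu_*+x')=(1+o(1))\frac{(x-x')^2}{2\sigma^2}\qquad(x,x'\to0).\tag{7}$$

### B.1 Proof of Theorem 4, part 1

By reflection, assume $a:=a_1\ge b_1$, so that $\min(a_2,b_2)=\kappa a$. For an absolute constant $B$ to be fixed, let
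$$\eta_j=2^jB\sqrt{h/T},\qquad w_j=\eta_j/a,\qquad\delta_j=e^{-2^jh},$$
and let $J$ be the largest index with $\eta_J\le ar/4$.

*Step 1. Localization.* Start from $I_{J+1}=[0,1]$. For $j=J,\dots,0$, set
$$p_j=\mathrm{Below}(I_{j+1},w_j,\eta_j,\delta_j),\qquad I_j=[p_j-w_j,\ p_j+3w_j].$$
If $s_*\in I_{j+1}$ and the call succeeds, then $s_*\in I_j$ by Corollary 3 and (3).

*Step 2. Candidates.* Define $x_j$ as follows. The stated bounds hold when $s_*\in I_j$ and the call, if any, succeeds.

- If $\kappa<1$, then $b_2=\kappa a$. Take $x_j=\max I_j$, so that $0\le f(x_j)\le4\kappa\eta_j$.
- If $\kappa\ge1$ and $b_2\le a_2$, take $x_j=\mathrm{Below}(I_j,w_j/\kappa,\eta_j,\delta_j)$. Then $-3\eta_j\le f(x_j)\le b_2w_j/\kappa=\eta_j$.
- If $\kappa\ge1$ and $a_2<b_2$, use Above instead. Then $-\eta_j\le f(x_j)\le3\eta_j$.

Let $G_j$ be the event that all calls of index at least $j$ succeed. Then $\mathbb P(G_j^c)\le2\sum_{k\ge j}\delta_k\le4\delta_j$, and $|f(x_j)|\le4\min(\kappa,1)\eta_j$ on $G_j$.

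*Step 3. Validation.* Sample each $x_j$ afresh $\lceil2^jh/\eta_j^2\rceil$ times, obtaining an estimate $f(x_j)+\zeta_j$ of $f(x_j)$. Accept $j$ if this estimate is at most $5\eta_j$ in absolute value. Return the accepted candidate of smallest index, or $1/2$ if there is none.

*Step 4. Budget.* In Step 1, $|I_{j+1}|/w_j=8$ for $j<J$, and the call $j=J$ costs $\mathcal O(1)+1152\cdot2^Jh/\eta_J^2$. In Step 2, $\log(4\kappa+3)\le2h$ when $\kappa\ge1$. By (5), the three steps together cost at most
$$C'\sum_j2^jh/\eta_j^2+\mathcal O(\log T)\le2C'T/B^2+\mathcal O(\log T),$$
with $C'$ absolute. An absolute choice of $B$ makes this at most $T$.

*Step 5. Regret.* Condition on Steps 1 and 2. The $\zeta_j$ are then independent, $\mathbb E|\zeta_j|\le\eta_j$, and Hoeffding's inequality gives $\mathbb P(|\zeta_j|>\eta_j)\le2\delta_j^2\le\delta_j$. So, unconditionally, $j$ is rejected with probability at most $5\delta_j$.

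An accepted candidate satisfies $|f(x_j)|\le5\eta_j+|\zeta_j|$, and for $j\ge1$ it is returned only if $j-1$ is rejected. Therefore
$$\mathbb E\mathcal R_T\le4\min(\kappa,1)\eta_0+24\eta_0\delta_0+30\sum_{j=1}^J\eta_j\delta_{j-1}+5\delta_J.$$
Now $\delta_{j-1}\le\delta_0e^{-(j-1)}$ and $\delta_0\le\min(\kappa,1)$. Also $\delta_J=o(T^{-1/2})$, since $2^J\asymp\sqrt T$. The right-hand side is thus at most an absolute constant times $\min(\kappa,1)\eta_0$. ∎

### B.2 Proof of Theorem 4, part 2

Let $q_*=(\beta-\alpha)/(2\alpha)$. Fix $q>q_*$, then $\tau>0$ with $(1-2\tau)q>q_*$, and $v>A^{-1/\alpha}$. By (4) and scaling, there is $v_0>0$ with $a_1(v_0+v)^\alpha-a_2v_0^\alpha>1$. Put $y=a_2v_0^\alpha$, and fix $\gamma>0$ small enough that
$$a_1(v_0+v)^\alpha\ge y+1+3\gamma.\tag{8}$$
Set $\eta=\sqrt{2\sigma^2q\log T/T}$ and $u=\eta^{1/\alpha}$. Note that $u^\beta=\eta\,T^{-q_*+o(1)}$.

*Step 1. A bracket.* Compute $p=\mathrm{Below}([0,1],u,B\eta,T^{-\beta/\alpha})$. By (5), this costs at most $\tau T$ if the constant $B$ is large. Let
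$$I=[p-u,\ p+(3B/a_1)^{1/\alpha}u].$$
On success, $s_*\in I$. Failure contributes at most $T^{-\beta/\alpha}=o(u^\beta)$ to the regret, so from now on we condition on a successful outcome of this step.

*Step 2. An anchor.* Extend $I$ to the left by $v_0u$ to obtain $I'$, and run
$$\mathrm{Find}\big(I',\ \gamma u,\ -(y+\gamma)\eta,\ \gamma\eta,\ 1/\log T\big).$$
The number of cells is bounded, so the cost is $\mathcal O(\eta^{-2}\log\log T)=o(T)$. On success, (6) and (3) give $x^-\le s_*-v_0u$, and hence
$$x^+\le s_*-(v_0-\gamma)u,\qquad f(x^+)\ge-(y+2\gamma)\eta.\tag{9}$$

*Step 3. A test.* Sample $x^+$ a further $n=\lfloor(1-2\tau)T\rfloor$ times. The test passes if the empirical mean is at least $\mu_*-(y+3\gamma)\eta$. If it passes, return the projection of $x^++(v_0+v)u$ onto $I$. Otherwise return $\max I$. In both cases $|\hat s-s_*|\le|I|=\mathcal O(u)$.

*Step 4. Regret on the flat side.* Under (9), the test fails with probability at most $e^{-2n\gamma^2\eta^2}=o(1)$. So with probability $1-o(1)$, (9) holds and the test passes, which gives $\hat s\le s_*+(v+\gamma)u$. Otherwise we still have $f(\hat s)\le\mathcal O(u^\beta)$. Thus
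$$\mathbb E[\mathcal R_T\mathbf 1_{\hat s\ge s_*}]\le\big(b_2(v+\gamma)^\beta+o(1)\big)u^\beta.$$

*Step 5. Regret on the steep side.* The event $\hat s<s_*$ requires that the test pass although $x^+<s_*-(v_0+v)u$. By (8), such a point has $f(x^+)\le-(y+1+3\gamma)\eta$. By the Chernoff bound and (7), it passes with probability at most
$$\exp\big(-(1+o(1))\,n\eta^2/2\sigma^2\big)=T^{-(1-2\tau)q+o(1)}.$$
The regret is then at most $a_2|I|^\alpha=\mathcal O(\eta)$. Since $(1-2\tau)q>q_*$, this event contributes $o(u^\beta)$.

We have shown that
$$\limsup_{T\to\infty}\frac{\mathcal R_T^*(\mathcal F)}{(\log T/T)^{\beta/2\alpha}}\le b_2(v+\gamma)^\beta(2\sigma^2q)^{\beta/2\alpha}.$$
Letting $\gamma\to0$, $v\to A^{-1/\alpha}$ and $q\to q_*$ gives the constant in (1). ∎

### B.3 Proof of Theorem 5, parts 1 and 2

The four calls in lines 1 and 2 all succeed with probability at least $1-4w$, and $w=T^{-\omega}$ decays faster than every power of $T$. We condition on a successful outcome.

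*Step 1. The projection.* By Corollary 3,
$$-3\eta\le f(p)\le f(s_*+w),\qquad f(s_*-w)\le f(\bar p)\le3\eta.$$
If $\psi$ is Hölder at $s_*$, then $|f|\le3\eta$ on the whole segment between $p$ and $\bar p$. This proves part 2.

The segment also contains a point $z$ within $w$ of $s_*$. The projection of $x$ lies between $x$ and $z$, so $\mathcal R_T\le\max(|f(x)|,|f(z)|)$. For part 1, it therefore suffices to bound $|f(x)|$.

*Step 2. The anchors.* Corollary 3 and (3) give
$$-w\le s_*-p\le(3\eta/a_1)^{1/\alpha},\qquad(\omega\eta/a_2)^{1/\alpha}-w\le s_*-p'\le(3\omega\eta/a_1)^{1/\alpha}.$$
We have $\omega\to\infty$ and $p+d-s_*=(s_*-p')-2(s_*-p)$. Arguing in the same way on the right, we get
$$d\asymp(\omega\eta)^{1/\alpha},\qquad\bar d\asymp(\omega\eta)^{1/\beta},\qquad0\le p+d-s_*=\mathcal O\big((\omega\eta)^{1/\alpha}\big).\tag{10}$$

*Step 3. Unequal exponents.* If $\alpha<\beta$, then $d/\bar d$ is polynomially small in $T$. The condition of line 3 holds and that of line 4 does not. By (10), $|f(x)|=\mathcal O((\omega\eta)^{\beta/\alpha})$, as claimed. The reflected case is identical, with line 4 in place of line 3.

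*Step 4. Equal exponents.* If $\alpha=\beta$, then $d\asymp\bar d$ and line 5 is reached. By (10), $\rho=1/\alpha+\mathcal O(1/\log T)$, so $w_k\asymp2^{-k/\alpha}$ uniformly over the stages. By monotonicity, $|f(s)|\asymp|s-s_*|^\alpha$ on all of $[0,1]$. Let $V_k=2^k|x_k-s_*|^\alpha$, and let $C$ denote constants that depend only on the class.

At stage $k$, either the returned cell contains $s_*$, or its endpoint $z$ nearest to $s_*$ satisfies $|f(z)|=\Delta_{\hat\imath}$. The point $x_k$ is within $w_k$ of $s_*$ in the first case, and of $z$ in the second. Hence $V_k\le C(1+2^k\Delta_{\hat\imath})$.

The bounded cells have length at least $w_k/2$. So a cell $i_*$ containing $s_*$ satisfies
$$\log\frac1{\pi(i_*)}\le\log3+2\log\Big(2+\frac{2|x_{k-1}-s_*|}{w_k}\Big)\le C+C\log(1+V_{k-1}).$$
Lemma 2 gives $\mathbb E[2^k\Delta_{\hat\imath}\mid\text{earlier stages}]\le4+4\log(1/\pi(i_*))$. By Jensen's inequality,
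$$\mathbb EV_k\le C+C\log(1+\mathbb EV_{k-1})\le C'+\tfrac12\mathbb EV_{k-1}.$$
Since $V_0\le1$, the sequence $\mathbb EV_k$ is bounded. At the last stage $2^k\asymp\sqrt T$, so $\mathbb E|f(x)|=\mathcal O(T^{-1/2})$. ∎

### B.4 Proof of Theorem 5, part 3

Here $\psi$ is fixed, and "large $T$" may depend on $\psi$. The finitely many remaining budgets are absorbed into $C_\psi$.

*Step 1. Exponents.* $\mathrm{LEAP}^+$ first runs LEAP with budget $\lfloor T/2\rfloor$ and $\omega=\log\lfloor T/2\rfloor$. If line 5 is reached, it returns the output. By B.3, this settles the case $\alpha=\beta$.

We describe the continuation after line 3, which corresponds to $\alpha<\beta$. The continuation after line 4 is its mirror image. Set
$$\hat\alpha=\frac{\log T}{2\log(1/d)},\qquad\hat\beta=\frac{\log T}{2\log(1/\bar d)},$$
returning $1/2$ if these are undefined. On the success event, (10) shows that they converge uniformly to $\alpha$ and $\beta$.

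*Step 2. Calibration.* Let $t_k=2^{-k}$, $K=\lfloor\frac14\log_2T\rfloor$ and $\epsilon=\exp(-T^{1/4})$. Let $k_0$ be the first index with $t_{k_0}\le c_*$. Compute $p_k=\mathrm{Below}([0,1],\epsilon,t_k,\epsilon)$ for $k_0\le k\le K$, at total cost $\mathcal O(T^{3/4})$. Let $\hat m$ be the least integer $m\ge k_0$ such that
$$p_K-p_k\ge3(p_K-p_{k+m})\quad\text{for all }m\le k\le K-m.\tag{11}$$
The probability that any call so far fails decays faster than every power of $T$, so assume that all succeed.

Define $L(t)=\max\{x\in[0,s_*]:f(s_*-x)\ge-t\}$. This function is non-decreasing, and $L(t)\asymp t^{1/\alpha}$ as $t\to0$. By Corollary 3, there is $k_1=k_1(\psi)\ge k_0$ such that
$$L(t_k/2)-\epsilon\le s_*-p_k\le L(3t_k)\qquad(k_1\le k\le K).\tag{12}$$

Choose $m_0\ge k_1$ with $L(t_k/2)\ge8L(3t_{k+m_0})$ for all $k\ge m_0$. For $m=m_0$, the left side of (11) is at least $L(t_k/2)-\epsilon-L(3t_{k+m_0})$, and the right side is at most $3L(3t_{k+m_0})+3\epsilon$. Since $\epsilon\le L(3t_K)$ for large $T$, (11) holds. Thus $\hat m\le m_0$.

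Call $m$ *valid* if $L(3t_k)\ge3L(t_{k+m}/2)$ for all large $k$. If $m$ is not valid, fix $k\ge\max(m,k_1)$ with $L(3t_k)<3L(t_{k+m}/2)$. As $T\to\infty$, we have $\epsilon\to0$ and $|p_K-s_*|\le L(3t_K)\to0$. By (12), inequality (11) then fails at this $k$. There are finitely many $m\le m_0$, so $\hat m$ is valid for large $T$.

Choosing $k$ with $t_{k+\hat m}\in[2t,4t)$, we conclude that
$$L(12\cdot2^{\hat m}t)\ge3L(t)\tag{13}$$
for all $t$ below a constant that depends only on $\psi$.

*Step 3. The leap.* Rerun line 1 of Algorithm 1 with horizon $T$ and
$$\omega=72\cdot2^{\hat m}+2(1+\hat\beta)/\hat\alpha,$$
and return $\hat s=2p-p'$. This costs at most $T/4$ samples. For large $T$, $\omega$ is bounded by a constant depending on $\psi$, and $\omega\ge(1+\beta)/\alpha$. So $w\le L(3\eta)$, and the two calls fail with probability at most $2T^{-\beta/\alpha}$.

On success, $s_*-p\le L(3\eta)$. By (13),
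$$s_*-p'\ge L(\omega\eta/2)-w\ge3L(3\eta)-w.$$
Hence $0\le\hat s-s_*\le L(3\omega\eta)+2w$, and the regret is at most $C_\psi(\log T/T)^{\beta/2\alpha}$. ∎

## Appendix C. Regret Lower Bounds: Proofs of Theorems 6 and 7

All functions $f$ below are clipped to $[-c_*,c_*]$. By the condition on $r$, clipping does not affect the inequalities of Definition 1.

### C.1 Proof of Theorem 6, part 1

Assume $a:=a_1\ge b_1$, and let $\varepsilon=\sigma\sqrt{h/(8T)}$.

**Lemma 8** *If $\|f-g\|_\infty\le\varepsilon$ and an event $E$ has $\mathbb P_f(E)\ge1/2$, then $\mathbb P_g(E)\ge e^{-h}/4$.*

**Proof** We have $\mathrm{kl}(x,x')\le(x-x')^2/(x'(1-x'))$, and $x'(1-x')\ge\sigma^2/4$ when $|x'-\mu_*|\le c_*$. By the chain rule, $\mathrm{KL}(\mathbb P_f,\mathbb P_g)\le4T\varepsilon^2/\sigma^2=h/2$. By data processing, this divergence is at least $\frac12\log(1/\mathbb P_g(E))-\log2$. ∎

*Case $\kappa<1$.* Let $f_0$ vanish at $1/2$, with slope $a$ on the left and slope $\kappa a=b_2$ on the right. Let $f_1$ be its translate to the right by $u=\varepsilon/a$. Both define members of $\mathcal F$, and $\|f_0-f_1\|_\infty\le\varepsilon$.

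Let $E=\{\hat s\le1/2+u/2\}$. If $\mathbb P_0(E)<1/2$, then $\mathbb E_0\mathcal R_T\ge\kappa\varepsilon/4$. Otherwise Lemma 8 gives $\mathbb P_1(E)\ge\kappa/(4e)$, so $\mathbb E_1\mathcal R_T\ge\kappa\varepsilon/(8e)$.

*Case $\kappa\ge1$.* Let $t=\varepsilon/27$, $N=\lceil12\kappa\rceil$, and $s_i=1/2+2it/(\kappa a)$ for $1\le i\le N$. Define
$$f_i(s_i+x)=\mathrm{sign}(x)\max\big(a|x|,\ \min(\kappa a|x|,t)\big),\qquad f_0(s)=a(s-1/2).$$
The interval $[a,\kappa a]$ lies in both $[a_1,a_2]$ and $[b_1,b_2]$, so each $f_i$ defines a member of $\mathcal F$. Moreover, $\|f_i-f_0\|_\infty\le t+2Nt/\kappa\le\varepsilon$.

The events $E_i=\{|\hat s-s_i|<t/(\kappa a)\}$ are disjoint. If $\mathbb P_i(E_i)\ge1/2$ for every $i$, Lemma 8 gives $\sum_i\mathbb P_0(E_i)\ge N/(4e\kappa)>1$, which is impossible. So some $i$ has $\mathbb P_i(E_i)<1/2$, and then $\mathbb E_i\mathcal R_T\ge t/2$.

In both cases the minimax regret is at least $\min(\kappa,1)\,\varepsilon/54$, which implies the claim. ∎

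### C.2 Proofs of Theorem 6, part 2, and Theorem 7

**Lemma 9** *Let $\alpha<\beta$. Fix $a_0\in(0,a_1]$, $M>0$ and $\delta\in(0,1)$, and put*
$$u=M(\log T/T)^{1/2\alpha},\qquad q=\frac{A(a_0,a_2)^2M^{2\alpha}}{2\sigma^2}.$$
*For large $T$, there are $\psi_0\in\mathcal F$ and $\psi_1\in\mathcal F[a_0]$ such that every algorithm satisfies*
$$\mathbb E_0\mathcal R_T\ge(1-\delta)^{1+\beta}b_2u^\beta\qquad\text{or}\qquad\mathbb E_1\mathcal R_T\ge T^{-1/2-q-o(1)},$$
*where the $o(1)$ does not depend on the algorithm.*

**Proof** *Step 1. The two functions.* Choose $K\ge1$ with $a_1(K+1)^\alpha\le a_2K^\alpha$ and $b_1(K+1)^\beta\le b_2K^\beta$. In the coordinate $x=s-1/2$, with $x_-=\max(-x,0)$, define
$$f_0(x)=\begin{cases}-a_2|x|^\alpha&x\le0,\\ b_2\max\big(\min(x,Ku),\,x-u\big)^\beta&x\ge0,\end{cases}$$
$$f_1(x)=\begin{cases}-\max\big(a_2x_-^\alpha,\ a_0(u-x)^\alpha\big)&x\le u,\\ b_2(x-u)^\beta&x\ge u.\end{cases}$$
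Both are continuous and non-decreasing, with roots $0$ and $u$. For $x>0$, the quantity raised to the power $\beta$ in $f_0$ lies between $Kx/(K+1)$ and $x$, so $\psi_0\in\mathcal F$. For $x\le u$, we have $a_0(u-x)^\alpha\le-f_1(x)\le a_2(u-x)^\alpha$, so $\psi_1\in\mathcal F[a_0]$.

The two functions agree outside $[-Ku,(K+1)u]$, and both tend to $0$ uniformly on this interval. Their difference is at most $A(a_0,a_2)u^\alpha$ for $x\le0$, by (4). For $x\ge0$ it is at most $a_0u^\alpha+b_2(Ku)^\beta$. Since $a_0\le A(a_0,a_2)$ and $\beta>\alpha$,
$$\|f_0-f_1\|_\infty\le(1+o(1))A(a_0,a_2)u^\alpha.$$

*Step 2. Change of measure.* Let $\Lambda=\log(d\mathbb P_0/d\mathbb P_1)$ be the log-likelihood ratio of the observations. By (7), under $\mathbb P_0$ each of its increments has conditional mean at most $(q+o(1))\log T/T$. Each increment is also $\mathcal O(u^\alpha)$ in absolute value, so the martingale part of $\Lambda$ has variance $\mathcal O(\log T)$.

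By Chebyshev's inequality, $\Lambda\le(q+o(1))\log T$ with $\mathbb P_0$-probability $1-o(1)$. Hence, for every event $E$,
$$\mathbb P_1(E)=\mathbb E_0[e^{-\Lambda}\mathbf 1_E]\ge(\mathbb P_0(E)-o(1))\,T^{-q-o(1)}.$$

*Step 3. Regret.* Take $E=\{\hat s\le1/2+(1-\delta)u\}$. If $\mathbb P_0(E)<\delta$, then $\mathbb E_0\mathcal R_T\ge(1-\delta)\,b_2((1-\delta)u)^\beta$. Otherwise,
$$\mathbb E_1\mathcal R_T\ge a_0(\delta u)^\alpha\,\mathbb P_1(E)\ge T^{-1/2-q-o(1)}.$$
∎

**Proof of Theorem 6, part 2.** Take $a_0=a_1$, and choose $M$ so that $q<q_*=(\beta-\alpha)/(2\alpha)$. Then $1/2+q<\beta/(2\alpha)$, so the second bound in Lemma 9 exceeds the first for large $T$. Therefore
$$\liminf_{T\to\infty}\frac{\mathcal R_T^*(\mathcal F)}{(\log T/T)^{\beta/2\alpha}}\ge(1-\delta)^{1+\beta}\,b_2\left(\frac{2\sigma^2q}{A^2}\right)^{\beta/2\alpha}.$$
Letting $\delta\to0$ and $q\to q_*$ gives the constant in (1). ∎

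**Proof of Theorem 7.** Suppose that the expected regret on $\mathcal F$ is at most $C(\log T/T)^{\beta/2\alpha}$ for large $T$. Take $\delta=1/2$, and choose $M$ with $2^{-1-\beta}b_2M^\beta>C$. This excludes the first alternative of Lemma 9, whatever the value of $a_0$. By (4), $A(a_0,a_2)\to0$ as $a_0\to0$, so we can choose $a_0$ with $q<\varepsilon$. The second alternative then gives the claim. ∎
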